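# Estimating Counterfactual Distribution Functions from Dependent Data: The Trade-off between Smoothness and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Fang, Lin and Wu (2024) give a functional central limit theorem for a balancing estimator of counterfactual distribution functions. It requires independent data, and both the propensity score and the conditional distribution functions must have more than $p/2$ derivatives in the $p$ covariates. We study a stationary time series whose covariates may react to past treatments and outcomes. We assume sequential ignorability, overlap, a strong density condition on the covariates, and absolute regularity coefficients of order $k^{-\theta}$ with $\theta>0$. Given the Hölder exponents $\alpha,\beta>0$ of the two nuisance functions, we construct a weighted empirical distribution function that has a Gaussian limit at rate $\sqrt n$ whenever
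$$\max(\alpha,\beta)+\min(2\theta,1)\min(\alpha,\beta)>p/2 .$$
For every $\theta>0$, the target is the counterfactual distribution averaged over the observed covariates. For $\theta>1$, it may also be the population distribution. When the inequality is strictly reversed, no estimator is uniformly $\sqrt n$-consistent over the model with sufficiently large constants, and we determine the minimax exponent for the first target. The case of equality remains open.

**Keywords:** Absolute regularity; Counterfactual distribution function; Covariate balance; Minimax rate; Time series.

## 1 Introduction

A policy can change the tails of an outcome while leaving its mean almost unchanged. Detecting this requires the distribution functions of the potential outcomes. In macroeconomics, finance and single-patient studies, these must often be recovered from one time series, in which today's covariates respond to yesterday's treatment and outcome.

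Cai et al. (2024) estimate the distribution functions by weights that balance estimated conditional distribution functions. Their Theorem 1 gives weak convergence to a Gaussian process. It assumes independent sampling, more than $p/2$ derivatives for both nuisance functions, infinite differentiability in the outcome, a smooth covariate density, and a sieve model for the propensity score. Its bandwidth conditions can hold only when $p\le3$. The authors leave time series as an open problem.

For independent data and a scalar target, the necessary smoothness is known. Let $\alpha$ and $\beta$ be the Hölder exponents of the propensity score and the outcome regression. Higher-order influence functions are efficient when $\alpha+\beta>p/2$, and root-$n$ estimation is impossible when $\alpha+\beta<p/2$; see Robins et al. (2008, 2009) and Liu et al. (2017). Zhang et al. (2026) extend the method to quantile effects. For time series, Ballinari and Wehrli (2026) prove asymptotic normality under a product condition on the nuisance errors; see also van der Laan and Malenica (2018) and Yu et al. (2026). At optimal Hölder regression rates, that condition is $\sqrt{\alpha\beta}>p/2$. These results do not say how much smoothness dependence actually costs.

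This paper answers that question for polynomially mixing processes. Under Assumptions 1–4 below, with mixing exponent $\theta>0$, the threshold is
$$\max(\alpha,\beta)+\min(2\theta,1)\min(\alpha,\beta)>p/2. \tag{1}$$
Above it, we prove a functional central limit theorem without any smoothness in the outcome or in the covariate density. Below it, we prove upper and lower bounds with the same exponent. The target is the counterfactual distribution at the observed covariates, and the limit theorem extends to the population distribution when $\theta>1$. For $\alpha=\beta$, the conditions compare as follows.

| Result | Sampling | Smoothness required |
|---|---|---|
| Cai et al. (2024) | independent | $\alpha>p/2$ |
| Liu et al. (2017), scalar target | independent | $\alpha>p/4$ |
| Product condition | mixing | $\alpha>p/2$ |
| This paper | $\theta\ge1/2$ | $\alpha>p/4$ |
| This paper | $0<\theta<1/2$ | $\alpha>p/(2+4\theta)$ |

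Thus the threshold for independent data survives even some nonsummable mixing rates, and it starts to move at $\theta=1/2$.

Several ingredients come from earlier work. Fitting undersmoothed nuisance functions on separate samples is due to Newey and Robins (2018); see also McClean et al. (2024). Our iteration over independent groups is a form of the Neumann series used by Liu et al. (2017). Buffered splitting is used by Ballinari and Wehrli (2026), among others. Deshpande et al. (2018) use predictable regression weights to remove feedback bias. Our sequential correction is online gradient descent (Cesa-Bianchi et al., 1996), used to control imbalance as in defensive forecasting (Vovk et al., 2005).

On the negative side, Lin et al. (2023) study the cost of adaptive covariates in linear models. Our lower bound uses moment matching, as in Lepski et al. (1999) and Zeng et al. (2024); Hou and Li (2026) study the effect of rough designs on conditional treatment effects. We claim no novelty for the threshold or the exponent $(\alpha+\beta)/p$ under independence. The contribution is the dependence on $\theta$, in both directions.

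Section 2 presents the estimator and the main results. Section 3 treats quantile effects, and Section 4 concludes. The proofs are in the Appendix.

## 2 Estimation of Counterfactual Distributions

We observe $Z_t=(X_t,D_t,Y_t)$, $t=1,\dots,n$, from a process indexed by the integers. Here $X_t\in[0,1]^p$, $D_t\in\{0,1\}$, and $Y_t=Y_t(D_t)$ for real potential outcomes $Y_t(0),Y_t(1)$. Let $\mathcal H_t=\sigma(X_t,Z_{t-1},Z_{t-2},\dots)$, and fix a constant $C_0\ge2$.

**Assumption 1** (Sequential ignorability). *Given $\mathcal H_t$, the treatment $D_t$ is independent of $(Y_t(0),Y_t(1))$, and*
$$\mathbb P(D_t=1\mid\mathcal H_t)=\pi(X_t),\qquad \mathbb P(Y_t(d)\le y\mid\mathcal H_t)=F_d(y\mid X_t).$$
*Moreover, $C_0^{-1}\le\pi\le1-C_0^{-1}$.*

The covariates may contain lagged treatments and outcomes. Put $\pi_1=\pi$ and $\pi_0=1-\pi$. The two targets are
$$F_d(y)=\mathbb E F_d(y\mid X_t),\qquad \bar F_d(y)=\frac1n\sum_{t=1}^nF_d(y\mid X_t).$$
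The second is a distributional version of the parameter of van der Laan and Malenica (2018). It is the natural target under slow mixing, where $\bar F_d-F_d$ need not be of order $n^{-1/2}$.

### 2.1 Distribution Balancing Estimation Method

Fix $d$ and $y$. Write $A_t=1(D_t=d)$, $w=1/\pi_d$ and $m=F_d(y\mid\cdot)$. Define responses $R_t^w=1$ and $R_t^m=A_t1(Y_t\le y)$. Both nuisance functions satisfy a balancing equation:
$$\varepsilon_t^f:=R_t^f-A_tf(X_t),\qquad \mathbb E(\varepsilon_t^f\mid\mathcal H_t)=0,\qquad f\in\{w,m\}.$$
If they were known, one could use the oracle estimator
$$F_d^\circ(y)=\bar F_d(y)+\frac1n\sum_{t=1}^n\xi_{dt}(y),\qquad \xi_{dt}(y)=\frac{A_t\{1(Y_t\le y)-F_d(y\mid X_t)\}}{\pi_d(X_t)}.$$
Given estimates $w_t$ and $m_t$ of $w(X_t)$ and $m(X_t)$, we use instead
$$\widetilde F_d(y)=\frac1n\sum_{t=1}^nA_tw_t1(Y_t\le y)+\frac1n\sum_{t=1}^n(1-A_tw_t)m_t. \tag{2}$$
The second sum is the imbalance of the estimated conditional distribution function, which Cai et al. (2024) constrain to vanish on a grid. With $\Delta_t^f=f_t-f(X_t)$,
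$$n\{\widetilde F_d(y)-F_d^\circ(y)\}=\sum_{t=1}^n\big(\varepsilon_t^w\Delta_t^m+\varepsilon_t^m\Delta_t^w-A_t\Delta_t^w\Delta_t^m\big). \tag{3}$$

Dependence creates two difficulties in (3). Least squares weights depend on future covariates, which can react to the current noise. In addition, some regions may be visited only in isolated bursts, so that other parts of the series carry no information about them. We address both in three steps.

**Step 1:** Use a pilot sample to find, at each resolution, the regions that are visited repeatedly.

**Step 2:** Fit $w$ and $m$ on those regions, in a way that gives each noise term a predictable coefficient.

**Step 3:** Use the finest available fit at each time. Where only a coarse fit is available, correct the rougher nuisance function sequentially.

Finally, we turn (2) into a distribution function $\widehat F_d$. It is zero below the smallest outcome with $A_t=1$, and one from the largest such outcome onward. In between, it is $\sup_{y'\le y}\widetilde F_d(y')$, truncated to $[0,1]$. Thus $\widehat F_d$ is a weighted empirical distribution function of group $d$, with nonnegative weights that sum to one. It is defined arbitrarily if that group is empty.

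### 2.2 Implementation of the Weights

In the construction and its analysis, any Hölder exponent above $p/2$ is replaced by $p/2$. This is harmless, because (1) holds both before and after such a replacement. Throughout, $n$ is sufficiently large.

Put $\gamma=\min(\alpha,\beta)$ and $\ell=\lceil\log n\rceil$. The *cells* of level $j$ are the dyadic cubes in $[0,1]^p$ of side $h_j=2^{-j}$. Their number is $K_j=2^{jp}$, and we put $N_j=n/K_j$. Define
$$j_0=\max\{j:K_j\le n^{p/(p+2\gamma)}\},\qquad J=\max\{j:N_j\ge e^{\sqrt{\log n}}\}.$$
Each cell is divided into $\ell^p$ equal *subcells*. For a level-$j$ cell $Q$ with center $x_Q$, let $Q^+$ be the concentric cube of side $3h_j$. Let $u_Q(x)$ list the monomials of degree at most $p$ in $(x-x_Q)/h_j$.

Split the series into two consecutive halves, and carry out the following for each half $\mathcal E$. In the other half, select $(2\ell+1)\ell^2$ segments of length $n_0=\lfloor n/(20\ell^3)\rfloor$. They must be at least $n_0$ periods from each other and from $\mathcal E$. Arrange them in groups of $\ell^2$ segments: one pilot group, $\ell$ groups for $w$, and $\ell$ groups for $m$.

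**Step 1.** For $0\le j\le J$, let $L_j=\lfloor n_0/(K_j\ell^{p+2})\rfloor$. A subcell is *recurrent* if at least half of the pilot segments visit it at least $\ell L_j$ times each. Let $\mathcal C_Q$ be the set of recurrent subcells $c\subset Q^+$, with centers $x_c$. Put
$$G_Q=\ell^{-p}\sum_{c\in\mathcal C_Q}u_Q(x_c)u_Q(x_c)^T .$$
The cell $Q$ is *reliable* if the smallest eigenvalue of $G_Q$ is at least $\ell^{-1/2}$.

**Step 2.** Fix $f\in\{w,m\}$. In its $i$th group, take the first $\ell L_j$ visits to $c$, stopping early at the $L_j$th visit with $A_t=1$. Call this set of times $\mathcal A_{ic}$. For a reliable cell $Q$, start from $\lambda_0=0$ and compute
$$\lambda_i=\lambda_{i-1}+\frac{G_Q^{-1}}{\ell^pL_j}\sum_{c\in\mathcal C_Q}\sum_{t\in\mathcal A_{ic}}u_Q(X_t)\{R_t^f-A_tu_Q(X_t)^T\lambda_{i-1}\},\qquad i=1,\dots,\ell. \tag{4}$$
Set $\widehat f_j=u_Q^T\lambda_\ell$ on $Q$, and $\widehat f_j=0$ on unreliable cells.

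**Step 3.** For $t\in\mathcal E$, let $j(t)$ be the largest $j\le J$ such that the level-$j$ cell of $X_t$ is reliable and has been visited at most $\ell N_j$ times in $\mathcal E$ up to and including time $t$. Put $j(t)=0$ if there is no such level, and let $\mathcal T_j=\{t\in\mathcal E:j(t)=j\}$.

For $t\in\mathcal T_j$, use $w_t=\widehat w_j(X_t)$ and $m_t=\widehat m_j(X_t)$, with one exception. Let $f$ be the rougher function, so that $f=w$ if $\alpha\le\beta$ and $f=m$ otherwise. For $j<j_0$, let $U_j(x)$ stack the vectors $u_Q(x)1(x\in Q)$ over all cells of levels $j,\dots,j_0$. For $t\in\mathcal T_j$, define recursively
$$S_t=\sum_{s\in\mathcal T_j,\ s<t}(R_s^f-A_sf_s)U_j(X_s),\qquad \widetilde f_t=\widehat f_j(X_t)+N_{j_0}^{-1}U_j(X_t)^TS_t. \tag{5}$$
Then $f_t$ is $\widetilde f_t$ truncated to $[1,\ell]$ if $f=w$, and to $[0,1]$ if $f=m$. The vector $S_t$ is the accumulated imbalance.

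### 2.3 Asymptotic Properties

Let $\operatorname{mix}(k)$ be the absolute regularity coefficient of $(Z_t)$. This is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. Let $\|\cdot\|_s$ be the Hölder norm. It bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$.

**Assumption 2** (Sampling process). *The process is strictly stationary, and $\operatorname{mix}(k)\le C_0k^{-\theta}$ for $k\ge1$, where $\theta>0$.*

**Assumption 3** (Distribution of $X$). *For every $x$ in the support of $X_t$ and $0<r\le1$,*
$$C_0^{-1}r^p\le\mathbb P(\|X_t-x\|_\infty\le r)\le C_0r^p.$$

**Assumption 4** (Conditional distributions). *On $[0,1]^p$, we have $\|\pi\|_\alpha\le C_0$ and $\sup_y\|F_d(y\mid\cdot)\|_\beta\le C_0$ for $d=0,1$, where $\alpha,\beta>0$.*

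Assumption 3 is a form of the strong density condition of Audibert and Tsybakov (2007). It holds for every density bounded above and away from zero on the cube, and it also permits supports with holes. Outcomes may be unbounded or have atoms.

Let $\mathcal P$ be the class of processes satisfying Assumptions 1–4, and put
$$\kappa=\min\left\{\frac{\alpha+\beta}{p},\ \frac{\alpha+\beta+2\theta\gamma}{p+2\gamma}\right\}.$$
Condition (1) is equivalent to $\kappa>1/2$.

Unless stated otherwise, constants $c,C>0$ depend only on $(p,\alpha,\beta,\theta,C_0)$. We write $a\lesssim b$ for $a\le C\ell^Cb$, so this symbol hides logarithmic factors. We write $a\asymp b$ for $cb\le a\le Cb$. An event has *overwhelming* probability if its complement has probability $O(n^{-r})$ for every $r$, uniformly over $\mathcal P$ and $y$.

The next two propositions treat $\mathcal E$ and the selected segments as mutually independent, each with its true law. A coupling justifies this in the proof of Theorem 1. The first proposition shows that coarse fits are seldom needed.

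**Proposition 1.** *Under Assumptions 1–4 and with independent segments, the unit cube is reliable with probability tending to one, uniformly over $\mathcal P$. For $j<J$, let $k_j$ be the number of level-$j$ cells that contain some $X_t$ with $t\in\mathcal T_j$. Then $|\mathcal T_j|\le\ell N_jk_j$ and $\mathbb Ek_j\lesssim K_jN_j^{-\theta}$.*

The second shows that feedback does not spoil the fits.

**Proposition 2.** *In the same setting, let $f\in\{w,m\}$ have Hölder exponent $s$, and let $j\le J$. On reliable cells, $\widehat f_j-f=B^f+W^f$, where both terms depend only on the pilot and the groups for $f$. The function $W^f$ is a polynomial of degree at most $p$ on each cell, and is taken to be zero on unreliable cells. With overwhelming probability, on all reliable cells,*
$$|B^f|\lesssim h_j^s,\qquad |W^f|\lesssim N_j^{-1/2}.$$
*If the coefficients $c_t$ are functions of the data outside the groups for $f$, then with overwhelming probability*
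$$\Big|\sum_{t\in\mathcal T_j}c_tW^f(X_t)\Big|\lesssim\Big(\sum_{t\in\mathcal T_j}c_t^2\Big)^{1/2}. \tag{6}$$

We now state the main result. Write $\widehat{\mathbf F}=(\widehat F_0,\widehat F_1)$, and define $\bar{\mathbf F}$ and $\mathbf F$ similarly.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) For $d=0,1$ and every $\delta>0$,*
$$\sup_{P\in\mathcal P}P\Big\{\sup_y|\widehat F_d(y)-F_d^\circ(y)|>\delta n^{-1/2}+n^{-\kappa+\delta}\Big\}\to0.$$
*If $\kappa\le1/2$, then also $\sup_{P\in\mathcal P}P\{\sup_y|\widehat F_d(y)-\bar F_d(y)|>n^{-\kappa+\delta}\}\to0$.*

*(ii) If (1) holds, then*
$$\sqrt n(\widehat{\mathbf F}-\bar{\mathbf F})\Rightarrow\mathbb M\quad\text{in }\ell^\infty(\mathbb R)^2,$$
*where $\mathbb M$ is centered Gaussian with covariance $\mathbb E[\xi_{d0}(y)\xi_{d'0}(y')]$.*

*(iii) If $\theta>1$ and $\alpha+\beta>p/2$, then*
$$\sqrt n(\widehat{\mathbf F}-\mathbf F)\Rightarrow\mathbb F\quad\text{in }\ell^\infty(\mathbb R)^2,$$
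*where $\mathbb F$ is centered Gaussian with covariance $\sum_{k\in\mathbb Z}\mathbb E[\psi_d(y,Z_0)\psi_{d'}(y',Z_k)]$, and*
$$\psi_d(y,Z_t)=\xi_{dt}(y)+F_d(y\mid X_t)-F_d(y).$$

The function $\psi_d$ is the influence function in Cai et al. (2024). For independent data, part (iii) therefore gives their limit, with a different estimator and in every dimension.

**Remark 1.** The estimator does not use $\theta$ or $C_0$, and smoothness enters only through the correction (5). If $\theta\ge1/2$ and $\alpha+\beta>p/2$, parts (ii) and (iii) remain true when that correction is omitted. The estimator then uses none of the model parameters.

The next theorem shows that the exponent $\kappa$ cannot be improved when it is below $1/2$.

**Theorem 2.** *Suppose that $\kappa<1/2$, and that $C_0$ exceeds a constant depending only on $(p,\alpha,\beta,\theta)$. For every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\{|T_n-\bar F_1(0)|>n^{-\kappa-\delta}\}\ge\tfrac12,$$
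*where the infimum is over all estimators. The same holds with $F_1(0)$ in place of $\bar F_1(0)$.*

Hence, for $\kappa<1/2$, the minimax rate for $\bar F_d$ in the supremum norm is $n^{-\kappa+o(1)}$. All processes used in the proof satisfy $\mathbb E\{\bar F_1(0)-F_1(0)\}^2\le C/n$. The obstruction therefore comes from the unknown nuisance functions, and not from slow averaging of the covariates.

### 2.4 Bootstrap Inference

Let $V_1,\dots,V_n$ be independent symmetric random signs, independent of the data. Define
$$\widehat{\mathbb M}_d(y)=n^{-1/2}\sum_{t=1}^nV_tA_tw_t\{1(Y_t\le y)-m_t\},$$
where $w_t$ and $m_t$ are the values computed for $(d,y)$.

**Theorem 3.** *Under Assumptions 1–4 and (1), $(\widehat{\mathbb M}_0,\widehat{\mathbb M}_1)\Rightarrow\mathbb M$ in $\ell^\infty(\mathbb R)^2$, conditionally on the data, in probability.*

Inference on $\bar{\mathbf F}$ thus needs neither refitting nor a bootstrap block length.

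## 3 Application to Quantile Treatment Effects

Let $q_d$ and $\widehat q_d$ be the quantile functions of $F_d$ and $\widehat F_d$.

**Proposition 3.** *Assume the conditions of Theorem 1(iii), and let $0<\tau_1<\tau_2<1$. Suppose that each $F_d$ has a positive continuous derivative on a neighborhood of $[q_d(\tau_1),q_d(\tau_2)]$. Then, in $\ell^\infty([\tau_1,\tau_2])$,*
$$\sqrt n\{(\widehat q_1-\widehat q_0)-(q_1-q_0)\}\Rightarrow\frac{\mathbb F_0(q_0)}{F_0'(q_0)}-\frac{\mathbb F_1(q_1)}{F_1'(q_1)}.$$

## 4 Conclusion

Under Assumptions 1–4, condition (1) describes how smoothness compensates for slow mixing in the estimation of counterfactual distributions. Three questions remain.

- At equality in (1), we obtain the rate $n^{-1/2+o(1)}$ but no limit law.
- The lower bound uses covariate supports with holes. For $\theta<1/2$, we have not shown that (1) is sharp in the smaller model with a density bounded away from zero on the whole cube.
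- The estimator is designed to establish the threshold, and its many sample splits require very long series. We make no claim about its finite-sample performance.

# Appendix

## A Proofs of Propositions 1 and 2

We use two standard tools.

*Coupling.* Consider stretches of the process, each starting at least $k$ periods after the previous one ends. They can be coupled with independent stretches having the same marginal laws, so that each differs from its copy with probability at most $\operatorname{mix}(k)$. This follows by successive use of Berbee's lemma (Rio, 2017, Lemma 5.1).

*Martingale inequality.* Let $e_t$ be martingale differences with $|e_t|\le b$, and let $c_t$ be predictable. By Hoeffding's lemma and Markov's inequality, for each fixed $\lambda>0$,
$$\Big|\sum c_te_t\Big|\le\tfrac12\lambda b^2\sum c_t^2+\ell^2/\lambda \tag{A.1}$$
with probability at least $1-2e^{-\ell^2}$. In particular, for fixed $V$, with overwhelming probability $\sum c_t^2\le V$ implies $|\sum c_te_t|\le2b\ell\sqrt V$. Below, "predictable" allows dependence on $X_t$.

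**Lemma 1.** *Consider at most $n^2$ disjoint sets with covariate probabilities $p_i$. Let $\widehat n_i$ be their numbers of visits in $n'\le n$ consecutive periods, and let $\ell^2/n'\le v\le C_0$. Put $v_i=\max(p_i,v)$. Then*
$$\mathbb E\,\#\{i:|\widehat n_i-n'p_i|>n'v_i/2\}\lesssim v^{-1}(n'v)^{-\theta}.$$

**Proof of Lemma 1:** Split the periods into residue classes modulo $q=\lfloor n'v/\ell^2\rfloor$. A class has length $n''\ge\ell^2/(2v)$. Couple it with an independent sequence, with at most $n''\operatorname{mix}(q)$ mismatches in expectation. Each mismatch changes at most two counts, by one each.

For the independent sequence, Bernstein's inequality bounds the probability of a deviation larger than $n''v_i/4$ by $2e^{-c\ell^2}$. Summing over sets and classes gives
$$\mathbb E\sum_i\big(|\widehat n_i-n'p_i|-n'v_i/4\big)_+\le2n'\operatorname{mix}(q)+2n^3e^{-c\ell^2}.$$
Every set counted in the lemma contributes at least $n'v/4$ to this sum. Assumption 2 completes the proof. □

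**Proof of Proposition 1:** Fix $j\le J$. By Assumption 3, any cube of side $r\le1$ has probability at most $C_0r^p$. If $Q$ meets the support, then $Q^+$ has probability at least $h_j^p/C_0$.

Call a subcell *heavy* if its probability is at least $v=(h_j/\ell)^p/(2\cdot3^pC_0)$. The other subcells of $Q^+$ have total probability at most $h_j^p/(2C_0)$. Hence $Q^+$ contains at least $\ell^p/(2C_0^2)$ heavy subcells.

By compactness, on a fixed cube the volume of $\{|P|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly over polynomials $P$ of degree at most $p$ with unit coefficient vector. So the Gram matrix of the monomials over any subset of volume at least $1/(2C_0^2)$ has smallest eigenvalue at least $c$. Replacing the integral over the heavy subcells by a sum over their centers costs $O(1/\ell)$. It follows that $Q$ is reliable if all heavy subcells of $Q^+$ are recurrent.

We have $\ell L_j<n_0v/2$. A heavy subcell that is not recurrent is therefore counted by Lemma 1 in at least half of the pilot segments. Each subcell lies in at most $3^p$ enlarged cells. Thus the expected number of unreliable cells meeting the support is $\lesssim K_jN_j^{-\theta}$. For $j=0$, this tends to zero.

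Lemma 1 with $v=C_0h_j^p$ gives the same bound for the number of cells visited more than $\ell N_j$ times in $\mathcal E$. If $j(t)=j<J$, the level-$(j+1)$ cell of $X_t$ is of one of these two kinds. This bounds $\mathbb Ek_j$. The bound on $|\mathcal T_j|$ follows from the definition of $j(t)$. □

**Proof of Proposition 2:** Note that $N_j\lesssim L_j\le N_j$, and that $L_j$ grows faster than every power of $\ell$. Call group $i$ *complete* if $\mathcal A_{ic}$ contains $L_j$ times with $A_t=1$ for every recurrent subcell $c$. We first show that all groups are complete with overwhelming probability.

Let $q_c$ be the probability that one segment visits $c$ at least $\ell L_j$ times. If $q_c<1/4$, then $c$ is recurrent with probability at most $e^{-\ell^2/8}$. If $q_c\ge1/4$, a group has fewer than $\ell L_j$ visits with probability at most $(3/4)^{\ell^2}$. By (A.1), when there are $\ell L_j$ visits, at least $\ell L_j/C_0-2\ell\sqrt{\ell L_j}\ge L_j$ of the first $\ell L_j$ have $A_t=1$, with overwhelming probability. A union bound proves the claim.

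Fix a reliable cell $Q$, and write $u=u_Q$. Let $\sum^{(i)}$ denote the double sum in (4), divided by $\ell^pL_j$. Put
$$T_i=I-G_Q^{-1}\sum\nolimits^{(i)}A_tu(X_t)u(X_t)^T.$$
In a complete group, the last sum differs from $G_Q$ by $O(1/\ell)$, because $u$ varies by $O(1/\ell)$ on a subcell. Hence $\|T_i\|\le C\ell^{-1/2}$.

Let $u^T\lambda^*$ be the Taylor polynomial of $f$ at $x_Q$. The error $e=f-u^T\lambda^*$ satisfies $|e|\le Ch_j^s$ on $Q^+\cap[0,1]^p$. Recursion (4) becomes
$$\lambda_i-\lambda^*=T_i(\lambda_{i-1}-\lambda^*)+G_Q^{-1}\sum\nolimits^{(i)}u(X_t)\{A_te(X_t)+\varepsilon_t^f\}.$$
On $Q$, define
$$W^f=\sum_{i=1}^\ell W_i,\qquad W_i(x)=u(x)^TT_\ell\cdots T_{i+1}G_Q^{-1}\sum\nolimits^{(i)}u(X_t)\varepsilon_t^f,$$
and let $B^f=\widehat f_j-f-W^f$. When all groups are complete, iterating the recursion gives $|B^f|\lesssim h_j^s+(C\ell^{-1/2})^\ell\lesssim h_j^s$.

Let $\nu$ be a finite signed measure determined by the data outside the groups for $f$. Condition on everything except group $i$, and suppose that groups $i+1,\dots,\ell$ are complete. Membership of $\mathcal A_{ic}$ is predictable, so $\int W_i\,d\nu$ is a martingale sum in the $\varepsilon_t^f$.

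A cell $Q$ contributes to at most $3^p\ell^{p+1}L_j$ of its coefficients, by an amount $\lesssim|\nu|(Q)/L_j$ each. Each coefficient receives at most $3^p$ contributions. By (A.1) and summation over $i$, with overwhelming probability,
$$\Big|\int W^fd\nu\Big|\lesssim\Big(\sum_Q|\nu|(Q)^2/N_j\Big)^{1/2}.$$
Applying this to point masses on a fixed interpolation grid in each cell gives the bound on $|W^f|$. For (6), take $\nu=\sum_{t\in\mathcal T_j}c_t\delta_{X_t}$. Each cell contains at most $\ell N_j$ of these points, so the Cauchy–Schwarz inequality gives $\sum_Q|\nu|(Q)^2\le\ell N_j\sum c_t^2$. □

## B Proofs of Theorems 1 and 2

**Lemma 2.** *For $0<\epsilon\le1/2$, there is a grid of at most $\epsilon^{-C}$ real points such that each open gap, including the two unbounded ones, has probability at most $\epsilon$ under every $F_d(\cdot\mid x)$. If $\epsilon\le n^{-3}$, then with probability at least $1-1/n$ no gap contains two of the outcomes with $A_t=1$.*

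**Proof of Lemma 2:** Take a net of the cube with mesh $c\epsilon^{1/\min(\beta,1)}$. At each net point, take the conditional quantiles at the multiples of $\epsilon/2$ in $(0,1)$. By Assumption 4, their union has the first property. For $s<t$, conditioning on $\mathcal H_t$ shows that $Y_t(d)$ falls in the same gap as $Y_s$ with probability at most $\epsilon$. Summing over pairs gives the second property. □

**Proof of Theorem 1:**

*Step 1: Reductions.* The estimator (2) depends on $y$ only through the variables $A_t1(Y_t\le y)$. It can therefore be computed for any lower half-line in place of $(-\infty,y]$.

Take the grid of Lemma 2 with $\epsilon=n^{-3}$. Consider the open and closed lower half-lines ending at grid points, together with $\emptyset$ and $\mathbb R$. Their conditional probabilities obey the bound in Assumption 4, because a Hölder ball is closed under pointwise limits. On the event in Lemma 2, every $y$ produces the same indicators as one of these half-lines, and the corresponding oracle estimators differ by $O(n^{-3})$. It thus suffices to treat polynomially many half-lines.

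We bound the part of (3) from one half $\mathcal E$. By coupling, we may assume that $\mathcal E$ and its segments are independent, at a cost of $C\ell^3\operatorname{mix}(n_0)=o(1)$ in probability. There are $O(\ell)$ levels. By Proposition 1 and Markov's inequality, with probability tending to one the unit cube is reliable and
$$k_j\lesssim K_jN_j^{-\theta},\qquad |\mathcal T_j|\lesssim nN_j^{-\theta}\qquad\text{for all }j<J. \tag{B.1}$$

These events do not depend on the half-line. Every event used below either has this property or has overwhelming probability. A union bound therefore covers all the half-lines.

Write
$$h=h_{j_0},\quad K=K_{j_0},\quad N=N_{j_0},\quad \omega=N^{-\theta},\quad \zeta=e^{-\sqrt{\log n}/2}.$$
Then $N\asymp h^{-2\gamma}$. Both $h^\gamma$ and $\sqrt\omega$ are polynomially small in $n$, and hence at most $\zeta$.

*Step 2: Levels $j\ge j_0$.* Proposition 2 gives $|\Delta_t^w|+|\Delta_t^m|\lesssim\zeta$ on $\mathcal T_j$. Conditionally on the segments, these errors and membership of $\mathcal T_j$ are predictable. By (A.1), the first two terms of (3) contribute $\lesssim\sqrt n\zeta$.

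For the third term, write
$$\Delta^w\Delta^m=B^wB^m+B^mW^w+\Delta^wW^m.$$
Apply (6) to the second summand with $c_t=A_tB^m(X_t)$, and to the third with $c_t=A_t\Delta_t^w$. The total contribution of level $j$ is then
$$\lesssim\sqrt n\zeta+|\mathcal T_j|h_j^{\alpha+\beta}. \tag{B.2}$$
The sequence $N_j^{-\theta}h_j^{\alpha+\beta}$ is geometric in $j$, so it is largest at an endpoint. By (B.1) and $|\mathcal T_J|\le n$, these levels together contribute
$$\lesssim\sqrt n\zeta+n\omega h^{\alpha+\beta}+nh_J^{\alpha+\beta}. \tag{B.3}$$

*Step 3: The sequential correction.* Fix $j<j_0$. Sums over $t$ now run over $\mathcal T_j$. We may assume $k_j\ge1$, in which case (B.1) gives $1\lesssim\omega K$. Let $f$ be the rougher nuisance function, and let $g$ be the other one, with exponent $\Gamma=\max(\alpha,\beta)$. Let $P_i$ denote cellwise Taylor approximation at level $i$.

On reliable level-$j$ cells,
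$$P_{j_0}f-\widehat f_j=(P_jf-\widehat f_j)+\sum_{i=j+1}^{j_0}(P_if-P_{i-1}f)=\phi^TU_j$$
for a coefficient vector $\phi$. The level-$i$ term is $\lesssim h_i^\gamma$. For $i=j$, this uses Proposition 2 and $N_j^{-1/2}\le Ch_j^\gamma$. Since $\gamma\le p/2$, the sequence $K_ih_i^{2\gamma}$ is nondecreasing. The coefficients belonging to one level-$j$ cell therefore have squared norm
$$\lesssim\sum_{i=j}^{j_0}\frac{K_i}{K_j}h_i^{2\gamma}\lesssim\frac K{K_j}h^{2\gamma}. \tag{B.4}$$

Put
$$r_t=R_t^f-A_tf_t,\qquad z_t=f_t-P_{j_0}f(X_t),\qquad e_t=(f-P_{j_0}f)(X_t).$$
Then $r_t=\pi_d(X_t)(e_t-z_t)+\widetilde r_t$, where $\widetilde r_t$ is a martingale difference bounded by $2\ell$. By (5), the increment of $N|S_t/N-\phi|^2$ at time $t$ is
$$2r_t(\widetilde f_t-f_t)+2r_tz_t+N^{-1}r_t^2|U_j(X_t)|^2.$$
We have $2(e_t-z_t)z_t\le e_t^2-z_t^2$, $|e_t|\le Ch^\gamma$ and $|U_j|^2\le C\ell$.

Let $S=\sum r_tU_j(X_t)$. Let $\phi_*$ be $\phi$ with its coordinates outside the $k_j$ occupied cells set to zero. The recursion never changes those coordinates, so summing the increments gives
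$$N|S/N-\phi_*|^2+C_0^{-1}\sum z_t^2\le N|\phi_*|^2+C\ell^3h^{2\gamma}|\mathcal T_j|+2\sum r_t(\widetilde f_t-f_t)+2\sum\widetilde r_tz_t. \tag{B.5}$$
By (B.4) and $|\mathcal T_j|\le\ell N_jk_j$, the first two terms on the right are $\lesssim k_jK/K_j$. We treat the last two in two cases.

- If $f=m$, then $r_t(\widetilde f_t-f_t)\le0$, because $f_t$ is the projection of $\widetilde f_t$ onto $[0,1]$ and the outcome indicator lies in that interval. By (A.1), $2\sum\widetilde r_tz_t\le(2C_0)^{-1}\sum z_t^2+C\ell^4$ with overwhelming probability.

- If $f=w$, nothing in (B.5) depends on the half-line. The conditional mean of $r_t(\widetilde f_t-f_t)$ is $\pi_d(X_t)\{w(X_t)-f_t\}(\widetilde f_t-f_t)$. This is nonpositive because $w\in[1,\ell]$. Restrict to the event, determined by the segments, that the unit cube is reliable and the uniform bounds of Proposition 2 hold for $w$. The expectation of the left side of (B.5) on that event is $\lesssim(K/K_j)\mathbb Ek_j\lesssim\omega K$. Markov's inequality with an extra factor $\ell^2$ covers all levels at once.

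In both cases, the left side of (B.5) is $\lesssim\omega K$. Since $\Delta_t^f=z_t-e_t$, it follows that
$$|S|^2\lesssim\omega KN,\qquad \sum(\Delta_t^f)^2\lesssim\omega K. \tag{B.6}$$

*Step 4: Levels $j<j_0$.* Since $r_t=\varepsilon_t^f-A_t\Delta_t^f$, the contribution of level $j$ to (3) is
$$\sum\varepsilon_t^g\Delta_t^f+\sum r_tW^g(X_t)+\sum r_tB^g(X_t).$$
The first sum is $\lesssim\sqrt{\omega K}$, by (A.1) and (B.6). The $r_t$ do not depend on the groups for $g$, so (6) shows that the second is $\lesssim\sqrt{n\omega}$. Both bounds are at most $\sqrt n\zeta$.

For the third sum, note that $B^g+g$ is a polynomial on each reliable level-$j$ cell. Telescoping as in Step 3 gives $B^g=(\phi')^TU_j-e'$ on the occupied cells, where $e'=g-P_{j_0}g$. Since $\Gamma\le p/2$,
$$|\phi'|^2\lesssim\omega Kh^{2\Gamma},\qquad |e'|\le Ch^\Gamma.$$
By (A.1), (B.6) and the Cauchy–Schwarz inequality,
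$$\begin{aligned}
\Big|\sum r_tB^g(X_t)\Big|&\le|\phi'||S|+\Big|\sum\varepsilon_t^fe'(X_t)\Big|+\sum|\Delta_t^fe'(X_t)|\\
&\lesssim\omega K\sqrt N\,h^\Gamma+\sqrt n\,h^\Gamma+\omega\sqrt{nK}\,h^\Gamma.
\end{aligned}$$
We have $K\sqrt N=\sqrt{nK}\asymp nh^\gamma$. These levels therefore also satisfy (B.3).

Now $\omega h^{\alpha+\beta}\asymp n^{-(\alpha+\beta+2\theta\gamma)/(p+2\gamma)}$ and $h_J^{\alpha+\beta}=n^{-(\alpha+\beta)/p+o(1)}$. Also, $\ell^C\zeta\to0$ for every $C$. This proves the first assertion of (i) for $\widetilde F_d$. If an exponent was reduced to $p/2$, both rates are polynomially smaller than $n^{-1/2}$, so the assertion holds for the original exponents too.

*Step 5: Monotonicity.* Return to the original process, and take two nested grid half-lines. The increment of $nF_d^\circ$ between them has the form $\sum(q_t+e_t)$. Here $q_t\ge0$ is predictable, and $e_t$ is a martingale difference with $|e_t|\le C_0$ and conditional variance at most $C_0q_t$.

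The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp\{-\sum(q_t+e_t)/C_0\}$ is a supermartingale. With overwhelming probability, all these increments are therefore at least $-C_0\ell^2$.

The oracle equals zero at $\emptyset$ and one at $\mathbb R$. So, up to a constant multiple of $\ell^2/n$ plus the largest error $|\widetilde F_d-F_d^\circ|$ over grid half-lines, $\widetilde F_d$ is nondecreasing from zero to one. Passing to $\widehat F_d$ changes it by at most a constant multiple of that amount. Finally, (A.1) and Step 1 give $\sup_y|F_d^\circ-\bar F_d|\lesssim n^{-1/2}$ with probability tending to one, uniformly over $\mathcal P$. This proves (i).

*Step 6: Weak convergence.* When $\kappa>1/2$, part (i) allows us to replace $\widehat F_d$ by $F_d^\circ$. Put $M_n(y)=n^{-1/2}\sum\xi_{dt}(y)$. The summands are bounded, stationary, ergodic martingale differences. The martingale central limit theorem gives convergence of the finite-dimensional distributions, jointly in $d$.

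For tightness, take the grids of Lemma 2 for $\epsilon=2^{-k}$, and make them nested by taking unions. Let $y_k$ be the largest point of the $k$th grid not exceeding $y$, or $-\infty$ if there is none. There are at most $2^{Ck}$ distinct links $M_n(y_{k+1})-M_n(y_k)$. Each has increments bounded by $C_0/\sqrt n$ and predictable variance at most $C_02^{-k}$. The martingale Bernstein inequality (Freedman, 1975) and a union bound give
$$\mathbb E\sup_y|M_n(y_{k+1})-M_n(y_k)|\le C\big(\sqrt{k2^{-k}}+k/\sqrt n\big).$$
For $k_n=\lceil3\log_2n\rceil$, Lemma 2 gives $\sup_y|M_n(y)-M_n(y_{k_n})|\le C/\sqrt n$ with probability tending to one. Summing the links yields, for every $\epsilon>0$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\Big\{\sup_y|M_n(y)-M_n(y_k)|>\epsilon\Big\}=0. \tag{B.7}$$
This finite approximation proves (ii).

For (iii), we use Theorem 2.1 of Arcones and Yu (1994). It implies that a bounded measurable VC-subgraph class satisfies the empirical central limit theorem for a stationary sequence with $\operatorname{mix}(k)=O(k^{-\theta})$, $\theta>1$. The limit has the long-run covariance, and its paths are uniformly continuous in $L_q$ for some finite $q$.

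The families $A\,1(Y\le y)/\pi_d(X)$, $A\,F_d(y\mid X)/\pi_d(X)$ and $F_d(y\mid X)$ are bounded, monotone and right-continuous in $y$. Each is therefore a measurable VC-subgraph class, and so is their union over both values of $d$. Taking linear combinations proves (iii). □

**Proof of Remark 1:** Use (B.1) with $\theta=1/2$. A level $j<J$ is then empty unless $n^{1/3}\lesssim K_j$. On every nonempty level $h_j^\gamma\lesssim\zeta$, so (B.2) applies without the correction. For $j<J$, its last term is $\lesssim\sqrt n\,K_j^{1/2-(\alpha+\beta)/p}$, which is polynomially smaller than $\sqrt n$. Level $J$ and Steps 5–6 are unchanged. □

We turn to the lower bound. Let $O=(D,Y)$ take the values $(0,0),(1,0),(1,1)$, and let $p_0$ give them probabilities $1/2,1/4,1/4$. For small $a,b>0$, put
$$\chi(O)=a(2D-1)+bD(1-2Y).$$
This has mean zero under $p_0$. For $|\nu|\le3/2$, the law $p_0(1+\nu\chi)$ satisfies
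$$\mathbb P(D=1)=\frac{1+a\nu}2,\qquad \mathbb P(Y=0\mid D=1)=\frac12+\frac{b\nu}{2(1+a\nu)}. \tag{B.8}$$
The next lemma constructs a run of $N$ observations in which feedback conceals a smooth perturbation exactly.

**Lemma 3.** *Let $\Gamma=\max(\alpha,\beta)<p/2$. There are an integer $B\ge2$ and constants $c,C>0$, depending only on $(p,\Gamma)$, with the following property. Let $N=B^k$ with $k\ge0$, and suppose that $N(a+b)^2\le c$.*

*Then there are a compact set $\mathcal S\subset[0,1]^p$, a finitely valued random parameter $\vartheta$, functions $\varphi_\vartheta$ supported in the interior of the cube, and laws $P_\vartheta$ of $(X_t,O_t)_{t\le N}$. Here $X_t\in\mathcal S\cup\{*\}$, where $*$ is an extra state with $\varphi_\vartheta(*)=0$. They satisfy the following.*

*(a) $|\varphi_\vartheta|\le3/2$ and $\|\varphi_\vartheta\|_\Gamma\le C$. Under $P_\vartheta$, the law of $O_t$ given $X_t$ and the past is $p_0\{1+\varphi_\vartheta(X_t)\chi\}$.*

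*(b) Under the mixture $\bar P=\mathbb E P_\vartheta$, that conditional law is $p_0$.*

*(c) Averaging also over $\vartheta$, we have $\mathbb E\varphi_\vartheta(X_t)=0$ and $\mathbb E\varphi_\vartheta(X_t)^2\ge1/8$.*

*(d) Each measure $\sum_tP_\vartheta(X_t\in\cdot)$ has a density between $cN$ and $CN$ on $\mathcal S$. Every ball of radius $r\le1$ centered in $\mathcal S$ meets $\mathcal S$ in volume at least $cr^p$.*

**Proof of Lemma 3:** Choose $s\in(\Gamma,p/2)$ and a large even integer $M$. Put $B=M^p/2$ and $\varrho=M^{-s}$, with $M$ large enough that $\varrho\le1/3$ and $B\varrho^2\ge2$. Let $\delta_i=(i+2)^{-2}$, so that $\prod_{i\ge0}(1-\delta_i)=1/2$ and $\prod_{i\ge0}(1+\delta_i)\le2$.

*Hidden signs.* For $0\le i\le k$, divide $\{1,\dots,N\}$ into $B^i$ consecutive intervals of equal length, called intervals of depth $i$. Each interval receives a sign when it begins. Let $\sigma_{it}$ be the sign of the depth-$i$ interval containing $t$, and put
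$$\nu_{it}=\sum_{l\le i}\varrho^l\sigma_{lt},\qquad \mu_{it}=\mathbb E(\nu_{it}\mid O_1,\dots,O_{t-1}).$$
Note that $1/2\le|\nu_{it}|\le3/2$. The process is defined recursively. If it has not stopped before time $t$, do the following.

1. Stop, and set $\tau=t$, if $|\mu_{it}|>\delta_i\varrho^{i+1}$ for some depth $i$ whose current interval began before $t$.
2. Otherwise, draw the signs of the intervals that begin at $t$, in increasing order of depth. Given everything drawn so far, $\sigma_{it}$ has mean $-\varrho^{-i}\mu_{i-1,t}$. The sign $\sigma_0$ of depth zero is symmetric.

Set $\tau=N+1$ if the process never stops. At every time, draw $O_t$ from $p_0(1+\nu_t\chi)$, where $\nu_t=\nu_{kt}$ for $t<\tau$ and $\nu_t=0$ otherwise.

For $i\ge1$, the mean in rule 2 is at most $\delta_{i-1}$ in absolute value. The rule makes $\mu_{it}=0$ at the start of each depth-$i$ interval. An interval of depth $k$ begins at every time, and $\{\tau\le t\}$ is determined by $O_1,\dots,O_{t-1}$. Hence
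$$\mathbb E(\nu_t\mid O_1,\dots,O_{t-1})=0, \tag{B.9}$$
and the $O_t$ are independent with law $p_0$.

*Probability of stopping.* Suppose that $t<\tau$, and that $t$ and $t+1$ lie in the same depth-$i$ interval. Bayes' rule and (B.9) give
$$\mu_{i,t+1}=\mu_{it}+c_{it}\chi(O_t),\qquad c_{it}=\mathbb E(\nu_{it}\nu_t\mid O_1,\dots,O_{t-1}),\qquad|c_{it}|\le9/4.$$
Regard $\mu_{it}$, $c_{it}$ and $\tau$ as fixed functions of the sequence $(O_t)$. The following bound then also holds if some signs are forced to prescribed values instead of being drawn.

Given all previous draws, $\chi(O_t)$ is bounded by $a+b$ and has mean at most $\frac32(a+b)^2$ in absolute value. Put $\epsilon=N(a+b)^2$. The total drift of $\mu_{it}$ over a depth-$i$ interval is at most $C\epsilon B^{-i}$, which is below $\delta_i\varrho^{i+1}/2$ for small $\epsilon$. Azuma's maximal inequality and a union bound over intervals give
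$$\mathbb P(\tau\le N)\le\sum_{i\ge0}2B^i\exp\{-c\,\delta_i^2(B\varrho^2)^i/\epsilon\}\le\tfrac12 \tag{B.10}$$
when $\epsilon$ is sufficiently small.

*Locations.* The unit cube has depth zero. The *core* of a depth-$i$ cube is the closed concentric cube whose side is smaller by the factor $1-\delta_i$. For $i<k$, divide the core into $M^p=2B$ children of depth $i+1$. A depth-$i$ cube has side between $M^{-i}/2$ and $M^{-i}$.

Let $\mathcal S$ be the union of the depth-$k$ cores. It fills a fraction at least $2^{-p}$ of every cube in this tree. A ball centered in $\mathcal S$ either contains an ancestor cube of comparable size, or is small enough to meet its own core in a fixed fraction of its volume. This proves the second claim of (d).

For every cube $Q$ of depth less than $k$, draw a uniform bijection $\Pi_Q$ from $\{-1,1\}\times\{1,\dots,B\}$ to its children. These bijections are independent of each other and of the process above. Label the child $\Pi_Q(\sigma,l)$ with $\sigma$, and label the unit cube with $\sigma_0$. Let $\vartheta$ consist of $\sigma_0$ and the bijections.

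For a depth-$i$ cube $Q$, take a smooth cutoff $0\le\varphi_Q\le1$ that is supported inside $Q$ and equals one on its core. Its derivatives of order $r$ can be bounded by $C_r(M^i/\delta_i)^r$. Define
$$\varphi_\vartheta=\sum_{i=0}^k\varrho^i\sum_{Q\text{ of depth }i}\operatorname{label}(Q)\,\varphi_Q.$$
Then $|\varphi_\vartheta|\le3/2$. Since $s>\Gamma$, we also have $\|\varphi_\vartheta\|_\Gamma\le C\sum_i\varrho^i(M^i/\delta_i)^\Gamma\le C$.

For $t<\tau$, let $Q_{0t}$ be the unit cube. If the depth-$i$ interval containing $t$ is the $l$th within its parent interval, put $Q_{it}=\Pi_{Q_{i-1,t}}(\sigma_{it},l)$. Draw $X_t$ uniformly from the core of $Q_{kt}$. For $t\ge\tau$, put $X_t=*$. Let $P_\vartheta$ be the resulting law given $\vartheta$. By construction $\varphi_\vartheta(X_t)=\nu_t$. This proves (a), and (c) follows from (B.9) and (B.10).

For (b), condition on all signs and all $O_t$, and average over the bijections. Sibling intervals have different indices $l$. They are therefore sent to children sampled uniformly without replacement, whatever their signs. Different intervals occupy different cubes and use independent bijections. By induction on depth, the conditional law of $(X_1,\dots,X_t)$ depends only on $\min(\tau,t+1)$, which is a function of $O_1,\dots,O_{t-1}$. Since the $O_t$ are independent with law $p_0$, (b) follows.

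Finally, fix $\vartheta$. Each depth-$k$ core corresponds to exactly one time $t$ and one pattern $(\sigma_{1t},\dots,\sigma_{kt})$. It is visited exactly when that pattern is drawn and $\tau>t$. On this event, the likelihood ratio against the law with these signs forced is a product of $k$ factors, with the $i$th between $(1-\delta_{i-1})/2$ and $(1+\delta_{i-1})/2$. By (B.10), the probability of a visit lies between $2^{-k}/4$ and $2\cdot2^{-k}$. The core has volume of order $(2B)^{-k}=2^{-k}/N$. This proves the first claim of (d). □

Lemma 3 conceals a single run, but several runs in the same region could reveal the perturbation. We use unknown visiting rates to conceal any fixed number of runs.

**Proof of Theorem 2:** The condition $\kappa<1/2$ implies $\max(\alpha,\beta)<p/2$. Fix $\eta\in(0,1)$ with $(1+\eta)\kappa<\min(1/2,\kappa+\delta)$. Choose $h$, with $1/h$ an even integer, and $N$ as follows.

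- If $\kappa=(\alpha+\beta)/p$, take $N=1$ and $h\asymp n^{-(1+\eta)/p}$.
- Otherwise, take $h\asymp n^{-(1+\eta)/(p+2\gamma)}$, and let $N$ be the largest power of $B$ not exceeding $h^{-2\gamma}$. In this case $2\theta\gamma<p/2$.

In both cases $N\le n$, $N^{-\theta}h^{-p}\to\infty$, and
$$nh^p/N\asymp n^{-\eta},\qquad N^{-\theta}h^{\alpha+\beta}\asymp n^{-(1+\eta)\kappa}. \tag{B.11}$$
Put $a=c_0h^\alpha$ and $b=c_0h^\beta$, with $c_0\le1/6$ small enough for Lemma 3. Let $q=N^{-1-\theta}/4$ and $K=\lceil qNh^{-p}\rceil$.

*Step 1: The processes.* A *background* observation has $X$ uniform on the half-cube $\{x_1\ge1/2\}$, and $O\sim p_0$ independently. In the other half, choose $K$ grid cubes of side $h$, called *sites*. Fill the layers in order, starting next to the background half.

Site $i$ has a parameter $v_i\in[1/2,1]$, and is either *flat* or *perturbed*. A perturbed site also has a parameter $\vartheta_i$. Let $\varphi$ be the rescaled function $\varphi_{\vartheta_i}$ on each perturbed site, and zero elsewhere. Define $\pi$ and $m=F_1(0\mid\cdot)$ by (B.8) with $\nu=\varphi(x)$. Take $Y_t(0)=0$ and $Y_t(1)\in\{0,1\}$. When $D_t=0$, the unobserved $Y_t(1)$ is drawn independently from its conditional law.

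Mark the integers independently with probability $q$. A run of length $N$ begins at every marked time that has no mark in the preceding $N-1$ periods. Runs cannot overlap, and their starting rate is $q'=q(1-q)^{N-1}\asymp q$.

Each run independently selects a site $i$ uniformly. With probability $v_i$, it *enters* the site. It then follows the rescaled law $P_{\vartheta_i}$ if the site is perturbed, and $\bar P$ if it is flat. The state $*$ is replaced by a uniform point of the background half. Runs that do not enter, and all periods outside runs, consist of independent background observations.

*Step 2: Membership of $\mathcal P$.* Assumption 1 follows from Lemma 3(a) and (b). For $s\le\max(\alpha,\beta)$, both $\varphi$ and $\varphi/(1+a\varphi)$ have Hölder norm at most $Ch^{-s}$. This gives Assumption 4.

The process is stationary, and $\operatorname{mix}(k)=0$ for $k\ge2N$. Unless one of the $2N$ periods ending at time zero is marked, $(Z_t)_{t\ge1}$ coincides with the sequence obtained by deleting all marks at times $t\le0$. That sequence is independent of the past. Hence, for $k<2N$,
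$$\operatorname{mix}(k)\le4Nq=N^{-\theta}\le2^\theta k^{-\theta}.$$
This gives Assumption 2.

By Lemma 3(d), the density of $X_t$ on the copy of $\mathcal S$ in any site is of order $q'N/(Kh^p)\asymp1$. It is also of order one on the background half, and zero elsewhere. This gives the upper bound in Assumption 3. It gives the lower bound at background points too, and, with Lemma 3(d), for all radii $r\le4h$.

For $r>4h$, consider a ball centered in a site. All grid cubes in layers closer to the background are sites or background cubes. The ball contains at least $c(r/h)^p$ of them, each with probability at least $ch^p$. Thus Assumption 3 holds. None of the constants in this step depends on $n$ or $\eta$.

*Step 3: Two indistinguishable priors.* Let $R=\lceil3/\eta\rceil$, and let $v$ be uniform on $[1/2,1]$. Project $v$ off the span of $v^2,\dots,v^R$ in $L_2$, and rescale the residual. This gives a function $\Psi$ with
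$$|\Psi|\le1,\qquad \mathbb E[v^i\Psi(v)]=0\quad(2\le i\le R),\qquad \mathbb E[v\Psi(v)]=c_R>0.$$
Define priors $+$ and $-$ under which the sites are independent. Each $v_i$ is uniform on $[1/2,1]$. Given $v_i$, the site is perturbed with probability $\{1\pm\Psi(v_i)\}/2$, and then $\vartheta_i$ is drawn as in Lemma 3.

Give the statistician the starting times, selected sites, entry indicators and full contents of all runs that meet $\{1,\dots,n\}$. This can only help. The starting times and selected sites have the same law under every parameter. The number of runs selecting a given site is dominated by a binomial variable with mean at most $2nq/K\le Cn^{-\eta}$. Since $K\le Cn^2$, some site is selected more than $R$ times with probability at most $K(Cn^{-\eta})^{R+1}\to0$.

Condition on the starting times and selected sites. The data from different sites are then independent. Consider a site selected $r\le R$ times, and specify which $i$ of these runs enter. Apart from common background factors, the two priors give measures on the contents of these runs that differ by
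$$\mathbb E\big[\Psi(v)v^i(1-v)^{r-i}\big]\,\big(\mathbb E P_\vartheta^{\otimes i}-\bar P^{\otimes i}\big).$$
For $i\le1$, the second factor vanishes. For $i\ge2$, the first factor vanishes. The total variation distance between the two mixtures therefore tends to zero.

*Step 4: Separation.* Let $e(\vartheta)$ be the expected sum of $m(X_t)-1/2$ over a run that enters a perturbed site. Then $|e(\vartheta)|\le CNb$. By Lemma 3(c),
$$\bar e:=\mathbb Ee(\vartheta)=-\frac{ab}2\sum_{t=1}^N\mathbb E\frac{\varphi_\vartheta(X_t)^2}{1+a\varphi_\vartheta(X_t)}\le-\frac{Nab}{24}.$$
The population target satisfies
$$F_1(0)=\frac12+\frac{q'}K\sum_{i\text{ perturbed}}v_i\,e(\vartheta_i).$$
Let $\mu_\pm$ be its two prior means. By (B.11),
$$|\mu_+-\mu_-|=q'c_R|\bar e|\ge c\,c_R\,n^{-(1+\eta)\kappa}.$$

Under either prior, the variance of $F_1(0)$ is at most $C(qNb)^2/K\le Cb^2h^p\le C/n$. Here we used (B.11) and $Nb^2\le1$. For each fixed process, dependence of range $2N$ and the bound $|m-1/2|\le Cb$ give
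$$\mathbb E\{\bar F_1(0)-F_1(0)\}^2\le CNb^2/n\le C/n.$$
Both targets thus equal $\mu_\pm+O_p(n^{-1/2})$ under prior $\pm$. The gap between $\mu_+$ and $\mu_-$ is of larger order than both $n^{-1/2}$ and $n^{-\kappa-\delta}$.

Suppose that $T_n$ misses the chosen target by more than $n^{-\kappa-\delta}$ with probability at most $\rho_n$ throughout $\mathcal P$. Choosing the prior whose mean is closer to $T_n$ gives a test whose two error probabilities sum to at most $2\rho_n+o(1)$. By Step 3, this sum is at least $1-o(1)$. Hence $\liminf\rho_n\ge1/2$. □

## C Proofs of Theorem 3 and Proposition 3

**Proof of Theorem 3:** Work on the events in the proof of Theorem 1. All fitted values are $\lesssim1$. Their errors are $\lesssim\zeta$ when $j(t)\ge j_0$, and the number of remaining times is $\lesssim n\omega\le n\zeta^2$. Thus, for every grid half-line,
$$\sum_{t=1}^n\big[A_tw_t\{1(Y_t\le y)-m_t\}-\xi_{dt}(y)\big]^2\lesssim n\zeta^2.$$
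Apply Hoeffding's inequality conditionally on the data, and take a union bound over the half-lines. Together with the grid reduction, this shows that $\widehat{\mathbb M}_d$ is uniformly within $o_p(1)$ of $n^{-1/2}\sum V_t\xi_{dt}$.

The conditional finite-dimensional distributions of the latter process converge to those of $\mathbb M$, by the Lindeberg theorem and the ergodic theorem. Unconditionally, its summands are martingale differences with the same bounds and conditional variances as $\xi_{dt}$. Hence (B.7) holds for it. Markov's inequality turns (B.7) into the corresponding conditional statement in probability, which proves the theorem. □

**Proof of Proposition 3:** By Lemma 3.9.23 of van der Vaart and Wellner (1996), the quantile map is Hadamard differentiable at $F_d$ under the stated conditions, tangentially to continuous functions. Its derivative is $H\mapsto-H(q_d)/F_d'(q_d)$.

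Where $F_d$ is continuous, the three bounded monotone families in the proof of Theorem 1(iii) are continuous in $y$ in every $L_q$ with $q<\infty$. So $\mathbb F_d$ has continuous paths there. Theorem 1(iii) and the functional delta method complete the proof. □
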